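# Fixed Point Uniqueness for Generalized Linear Regression with IID Row Prior: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing estimates an $N\times M$ matrix with independent identically distributed (IID) rows from $L=\alpha N$ linear mixtures of those rows. It is predicted to be Bayes-optimal when its state evolution (SE) has a unique fixed point. This paper asks which ratios $\alpha$ guarantee uniqueness whatever the row prior. For correlated Gaussian noise we prove that there is an exact threshold $\kappa_M$, and that $\kappa_M=\sqrt{M/2\pi}+O(1)$. Above it, the fixed point is unique for every prior, and the algorithm attains the exact minimum mean square error (MMSE) under the usual regularity conditions of SE. Below it, both properties fail for some priors. No replica assumption is used. For quantizers that keep a fraction $\eta$ of the Fisher information, the worst-case uniqueness threshold is exactly $\kappa_M/\eta$. If instead the prior is Gaussian and the row-wise channel is arbitrary, uniqueness is guaranteed up to $\alpha=1/(2M+O(1))$ and no further.

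## I. Introduction

We consider the recovery of $X\in\mathbb C^{N\times M}$, whose rows are IID, from an observation of $Z=HX$ through a row-wise channel. Zou and Yang [1] derived matrix-valued fixed point equations for this model by the replica method, and gave a message passing algorithm whose SE obeys the same equations. They concluded that the algorithm is Bayes-optimal if the fixed point is unique. That condition involves $M$-dimensional integrals over the prior and is hard to check. It is natural to ask whether the measurement ratio $\alpha$ and the row length $M$ alone can guarantee it.

For $M=1$, the replica prediction [2] and its relation to message passing are well understood [3]–[5]. Jeon *et al.* [6] observed that, for a given scalar constellation, the fixed point is unique at all noise levels once $\alpha$ exceeds the largest slope of the MMSE as a function of the noise variance. For $M>1$, phase diagrams have been computed for particular models, including Bernoulli–Gaussian rows [7], [8] and committee machines [9]. The matrix SE is rigorous [10], [11], and [11] deduces Bayes-optimality conditionally on the replica prediction. To our knowledge, no sharp criterion uniform over priors, or over channels, has been given.

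A second line of work bounds the slope of the MMSE in a single Gaussian channel of real dimension $d$. Dytso *et al.* bounded the normalized slope by $d+2$ [12], and then found the scale $d^{-1/2}$ for the width of an MMSE transition [13]. Posterior covariance bounds with sharp dependence on the dimension also appear in recent work on diffusion models [14, Prop. 5.1]. We claim no novelty for the square-root scale in that single-channel problem. Here we need the slope in every matrix direction, and we determine it up to a bounded error.

This paper makes three contributions.

- For Gaussian noise, a single constant $\kappa_M$ is shown to be the exact prior-free threshold, both for uniqueness and for Bayes-optimality.
- We prove $\sqrt{M/2\pi}-2\le\kappa_M\le\sqrt{(M+1)/2\pi}+3$ for every $M$.
- We find the corresponding uniqueness thresholds for quantized channels, and for a Gaussian prior with an arbitrary channel.

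Section II sets up the problem and Section III states the results. Section IV evaluates $\kappa_M$. Sections V and VI treat the fixed points and the algorithm under Gaussian noise. Section VII treats other channels.

**Notations:** $(\cdot)^\dagger$ is the Hermitian transpose and $\preceq$ is the positive semidefinite order. Hermitian matrices carry the inner product $\langle A,B\rangle=\mathrm{Tr}(AB)$, and $|A|=(A^2)^{1/2}$. For a complex vector $x$ and a Hermitian matrix $\Delta$, put
$$\underline x=\sqrt2\begin{pmatrix}\Re x\\ \Im x\end{pmatrix},\qquad \underline\Delta=\begin{pmatrix}\Re\Delta&-\Im\Delta\\ \Im\Delta&\Re\Delta\end{pmatrix}.$$
The circular Gaussian law $\mathcal N_c(0,\Sigma)$ then becomes $\mathcal N(0,\underline\Sigma)$, and $\mathrm{Tr}\,\underline\Delta^2=2\|\Delta\|_F^2$. We write $\gamma_k(s)=s^{k-1}e^{-s}/(k-1)!$ for the Gamma density, taken to be zero for $s<0$.

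## II. Problem Formalization

### A. System Model

The rows $x_n\in\mathbb C^M$ of $X$ are IID with a known prior $P$, of zero mean and finite covariance $\Xi\succ0$. The known matrix $H\in\mathbb C^{L\times N}$ has IID $\mathcal N_c(0,1/L)$ entries. The observation satisfies
$$\mathcal P(Y|Z)=\prod_{\ell=1}^L\mathcal P(y_\ell|z_\ell),\qquad Z=HX.\tag{1}$$
We let $N\to\infty$ with $L/N\to\alpha$ and $M$ fixed. The *Gaussian transition* is the case $Y=HX+W$, where the rows of $W$ are IID $\mathcal N_c(0,\Sigma_w)$ and $\Sigma_w\succ0$.

### B. Fixed Point Equations

For $\Sigma\succ0$, let $\mathcal I(\Sigma)$ and $\mathcal E(\Sigma)$ be the mutual information and the MMSE matrix of the single-vector channel
$$r=x+n,\qquad x\sim P,\quad n\sim\mathcal N_c(0,\Sigma).\tag{2}$$
Neither changes when $P$ is translated, so we do not center the priors constructed below.

For $0\prec V\preceq\Xi/\alpha$, draw $\omega\sim\mathcal N_c(0,\Xi/\alpha-V)$, then $z\sim\mathcal N_c(\omega,V)$, then $y\sim\mathcal P(\cdot|z)$. Define
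$$\mathcal J(V)=V^{-1}\,\mathrm{Cov}\big(\mathbb E[z-\omega\,|\,y,\omega]\big)\,V^{-1}.$$
The equations of [1, Prop. 1] can be written as
$$\tilde B=\mathcal J(V),\qquad \alpha V=\mathcal E(\tilde B^{-1}).\tag{3}$$
For singular $\tilde B$, the last term is the MMSE matrix given $\tilde B^{1/2}x+\mathcal N_c(0,I)$. We allow all Hermitian solutions, without the assumption in [1] that the order parameters are real and commute.

For the Gaussian transition, $\mathcal J(V)=(V+\Sigma_w)^{-1}$. With $\Sigma=\tilde B^{-1}$, (3) becomes
$$\Sigma=\mathcal S(\Sigma):=\Sigma_w+\alpha^{-1}\mathcal E(\Sigma).\tag{4}$$
The associated replica potential is
$$\Phi(\Sigma)=\mathcal I(\Sigma)+\alpha\mathcal D(\Sigma),\qquad \mathcal D(\Sigma)=\mathrm{Tr}(\Sigma^{-1}\Sigma_w)-\log\det(\Sigma^{-1}\Sigma_w)-M.\tag{5}$$

### C. Algorithm and MMSE Estimator

Put $\Sigma_1=\Sigma_w+\Xi/\alpha$ and $\Sigma_{t+1}=\mathcal S(\Sigma_t)$. The map $\mathcal S$ is continuous and order preserving, with values between $\Sigma_w$ and $\Sigma_1$. Hence $\Sigma_t$ decreases to a solution $\bar\Sigma=\bar\Sigma(\Sigma_w)$ of (4). This solution dominates every $\Sigma$ with $\Sigma\preceq\mathcal S(\Sigma)$. In particular it is the largest solution, and it is nondecreasing in $\Sigma_w$.

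We use the algorithm of [1] with its covariance parameters replaced by their SE values. For the Gaussian transition it starts from $\hat x^1_n=0$ and reads
$$\begin{aligned}
v_\ell^t&=y_\ell-\textstyle\sum_n h_{\ell n}\hat x_n^t+\alpha^{-1}\mathcal E(\Sigma_{t-1})\Sigma_{t-1}^{-1}v_\ell^{t-1},\\
r_n^t&=\hat x_n^t+\textstyle\sum_\ell h_{\ell n}^*v_\ell^t,\qquad \hat x_n^{t+1}=\mathbb E[x\,|\,r=r_n^t;\Sigma_t],
\end{aligned}\tag{6}$$
where the term in $v^{t-1}_\ell$ is absent for $t=1$.

Call $P$ *admissible* if all its moments are finite and the posterior mean in (2) is Lipschitz for every $\Sigma$. Compactly supported priors are admissible, as is the Bernoulli–Gaussian prior of [1]. We use the following standard result.

**Lemma 1** (SE [11, Thm. 1, Cor. 1]; see [10] for the real case). *For admissible $P$ and fixed $t$, as $N\to\infty$:*

1. *$(x_1,r_1^t)$ converges in law to the pair $(x,r)$ of (2) with $\Sigma=\Sigma_t$.*
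2. *$N^{-1}\mathbb E\|X-\hat X^{t+1}\|_F^2\to\mathrm{Tr}\,\mathcal E(\Sigma_t)$.*
3. *The residual is asymptotically the noise plus an independent centered Gaussian term, so that $L^{-1}\sum_\ell\mathbb E[v_\ell^tw_\ell^\dagger]\to\Sigma_w$.*

Let $\hat X=\mathbb E[X|Y,H]$ be the exact MMSE estimator. The algorithm is *Bayes-optimal* if
$$N^{-1}\mathbb E\|X-\hat X\|_F^2\to\mathrm{Tr}\,\mathcal E(\bar\Sigma).$$
By orthogonality, this is equivalent to
$$\lim_{t\to\infty}\limsup_{N\to\infty}N^{-1}\mathbb E\|\hat X^t-\hat X\|_F^2=0.\tag{7}$$

## III. Main Results

### A. Slope of the Single-Vector Channel

For invertible $A$,
$$\mathcal E_{Ax}(A\Sigma A^\dagger)=A\,\mathcal E_x(\Sigma)A^\dagger.$$
Equations (3)–(6) transform accordingly, and (7) is preserved. We can therefore move any given $\Sigma$ to $I$ by changing the prior. We call this *whitening*.

Let $\mathcal T_P$ be the derivative of $\mathcal E$ at $I$, a linear operator on Hermitian matrices. Let $C=\mathrm{Cov}(\underline x\,|\,r)$ for $\Sigma=I$. By [15], [16], $\mathcal E$ is continuously differentiable, it is the gradient of $\mathcal I$ with respect to $\Sigma^{-1}$, and
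$$\langle\Delta',\mathcal T_P\Delta\rangle=\tfrac12\,\mathbb E\,\mathrm{Tr}(\underline{\Delta'}\,C\,\underline\Delta\,C).\tag{8}$$
Thus $\mathcal T_P$ is self-adjoint and positive semidefinite, and $\mathcal I$ is concave in $\Sigma^{-1}$.

**Definition 1.** $\kappa_M=\sup_P\|\mathcal T_P\|$, where $P$ ranges over priors on $\mathbb C^M$ and $\|\mathcal T_P\|$ is the largest eigenvalue.

### B. Analytical Results

**Proposition 1** (Exact threshold). *Consider the Gaussian transition with any $\Sigma_w\succ0$.*

*(a) If $\alpha>\kappa_M$, then (4) has exactly one solution for every prior, and the algorithm is Bayes-optimal for every admissible prior.*

*(b) If $\alpha<\kappa_M$, then (4) has more than one solution for some finitely supported prior. There is also a finitely supported prior for which the algorithm is not Bayes-optimal.*

*Proof:* See Sections V and VI.

**Proposition 2** (Square-root law). *For every $M\ge1$,*
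$$\sqrt{\frac M{2\pi}}-2\ \le\ \kappa_M\ \le\ \sqrt{\frac{M+1}{2\pi}}+3 .$$

*Proof:* See Section IV.

**Remark 1.** No fixed ratio $\alpha$ works for all row lengths, even in a heavily overdetermined system, but the required ratio grows slowly. For $M=10$, any $\alpha\ge4.33$ suffices. For $M=1000$, the threshold lies between $10.6$ and $15.7$, whereas a fourth-moment bound of the type in [12] gives $2002$.

Next, call the channel *quantized* if it forms $u=z+w$, with $w\sim\mathcal N_c(0,\Sigma_w)$ and $\Sigma_w\succ0$, and then reports either $u$ itself or the cell containing $u$ in a countable partition into convex sets. The choice between the two, and the partition, may be random, provided they are independent of all other variables and known to the receiver. This includes the quantized compressed sensing model of [1]. The channel has *efficiency at least* $\eta\in(0,1]$ if
$$\mathcal J(V)\succeq\eta\,(V+\Sigma_w)^{-1}\qquad\text{for all }0\prec V\preceq\Xi/\alpha.\tag{9}$$
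This condition involves the prior only through its covariance.

**Proposition 3** (Quantized channels). *If $\alpha>\kappa_M/\eta$, then (3) has exactly one solution for every prior and every quantized channel of efficiency at least $\eta$. If $\alpha<\kappa_M/\eta$, some such pair has more than one solution.*

**Proposition 4** (Arbitrary channels). *Let $P=\mathcal N_c(0,\Xi)$. If $\alpha<1/(2M+3)$, then (3) has exactly one solution for every row-wise channel. If $\alpha>1/(2M+1)$, some channel gives more than one solution.*

*Proofs:* See Section VII.

### C. Discussion

The square root has a simple interpretation. For large $\alpha$, interference changes the effective noise in (4) by a relative amount of at most about $1/\alpha$. A good constellation in $\mathbb C^M$ passes from decodable to undecodable within a relative window of order $M^{-1/2}$. Two self-consistent states can coexist when the first quantity exceeds the second. The constant $1/\sqrt{2\pi}$ is the peak of the normal density that describes the fluctuations of $\|n\|^2$.

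**Remark 2.** Proposition 1 concerns the exact MMSE, while Propositions 3 and 4 concern only the fixed point equations. Taking $\eta$ small in Proposition 3 shows that no value of $\alpha$ guarantees uniqueness when both the prior and the channel are arbitrary.

## IV. Evaluation of the Threshold

### A. Upper Bound

For real symmetric $D$ and $G$, expanding in an eigenbasis of $D$ gives
$$\mathrm{Tr}(DGDG)=\sum_{i,j}\lambda_i\lambda_jG_{ij}^2\le\mathrm{Tr}(|D|G|D|G).\tag{10}$$
By (8), (10) and continuity, it suffices to prove
$$\mathbb E\,\mathrm{Tr}(DCDC)\le\Big(\sqrt{(M+1)/2\pi}+3\Big)\mathrm{Tr}D^2\tag{11}$$
for every real $2M\times2M$ matrix $D\succ0$.

Let $\xi=\underline n$, which is standard Gaussian, and let $p$ be the density of $\underline r$. Differentiating $p$ shows that $m:=\mathbb E[\xi|r]=-\nabla\log p$, and that the Jacobian of $m$ is $G:=I-C$. Put
$$Q=\xi^{\mathsf T}D\xi,\qquad T=\mathrm{Tr}D,\qquad \mu=m^{\mathsf T}Dm,\qquad a=T-\mathbb E[Q|r].$$
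Since $\mathbb E[Q|r]=\mathrm{Tr}(DC)+\mu$, the vector field $g=Dm$ has divergence $\mathrm{Tr}(DG)=a+\mu$.

We use the integration by parts $\mathbb E\,\mathrm{div}f=\mathbb E\,m^{\mathsf T}f$ in the manner of Bochner's formula. The fields below, and their divergences, are polynomials in conditional moments of $\xi$. Hence $pf$ and $\mathrm{div}(pf)$ are integrable, which justifies the step for every prior.

For $f=DGg-(\mathrm{div}\,g)\,g$, the second derivatives of $g$ cancel in the divergence, and we obtain
$$\mathbb E\big[\mathrm{Tr}(DGDG)-(a+\mu)^2\big]=\mathbb E\big[g^{\mathsf T}Gg-(a+\mu)\mu\big].$$
For $f=\mu g$, using $\nabla\mu=2Gg$, we obtain
$$\mathbb E\big[2g^{\mathsf T}Gg+(a+\mu)\mu\big]=\mathbb E\mu^2.$$
Eliminating $\mathbb E\,g^{\mathsf T}Gg$ yields the identity
$$\mathbb E\,\mathrm{Tr}(DGDG)=\mathbb Ea^2+\tfrac12\mathbb E[\mu a].\tag{12}$$

Now $\mathbb Ea^2\le\mathrm{Var}\,Q=2\,\mathrm{Tr}D^2$. On the event $\{a\ge0\}$ we have $\mu\le\mathbb E[Q|r]\le T$, so Jensen's inequality gives $\mathbb E[\mu a]\le T\,\mathbb E(T-Q)_+$. Also $\mathbb EG=\mathbb E\,mm^{\mathsf T}\succeq0$. Expanding $C=I-G$ therefore gives
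$$\mathbb E\,\mathrm{Tr}(DCDC)\le3\,\mathrm{Tr}D^2+\tfrac T2\,\mathbb E(T-Q)_+.\tag{13}$$

The last term does not involve the prior. If $\varphi$ is the density of $\xi$, then $(T-Q)\varphi=\mathrm{div}(\varphi D\xi)$. The divergence theorem on $\{Q\le T\}$ and the coarea formula give
$$\tfrac T2\,\mathbb E(T-Q)_+=q\frac{d}{dq}\,\mathbb E\big[\|D\xi\|^2\,\mathbf 1_{Q\le q}\big]\Big|_{q=T}.$$
Write $\xi=\sqrt{2S}\,\theta$, where $S$ has density $\gamma_M$ and $\theta$ is an independent uniform unit vector. Since $s\gamma_M(s)=M\gamma_{M+1}(s)$, the right side equals
$$2M\,\mathbb E\big[\|D\theta\|^2\,s_\theta\gamma_{M+1}(s_\theta)\big],\qquad s_\theta=\frac{T}{2\theta^{\mathsf T}D\theta}.$$
We have $2M\,\mathbb E\|D\theta\|^2=\mathrm{Tr}D^2$, and Stirling's bound gives
$$\max_s s\gamma_{M+1}(s)=\frac{(M+1)^{M+1}e^{-(M+1)}}{M!}\le\sqrt{\frac{M+1}{2\pi}}.$$
With (13), this proves (11).

### B. Lower Bound

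The bound is trivial for $M<4$, so let $M\ge4$. By whitening, $s\mapsto\mathrm{Tr}\,\mathcal E(sI)$ is $M\kappa_M$-Lipschitz for every prior. So are averages and pointwise limits of such functions.

We use a random constellation at Poltyrev's critical density [17], whose finite-dimensional decoding behavior is studied in [18]. Put $\nu=(\pi e)^{-M}$. Draw $c_1,\dots,c_k$ independently and uniformly from a ball of volume $k/\nu$ in $\mathbb C^M$, and let $P$ be uniform on these points.

When averaging over the constellation we may assume $x=c_1$. Let $\phi_s$ be the $\mathcal N_c(0,sI)$ density and $n_j=r-c_j$. Then
$$\mathrm{Tr}\,\mathcal E(sI)=\mathbb E\,\Re\big[n^\dagger(n-\mathbb E[n|r])\big],\qquad \mathbb E[n|r]=\frac{n\phi_s(n)+\sum_{j\ge2}n_j\phi_s(n_j)}{\phi_s(n)+\sum_{j\ge2}\phi_s(n_j)}.$$
As $k\to\infty$, the points $(n_j)_{j\ge2}$ converge locally to a Poisson process of intensity $\nu$, independent of $n$. The two sums converge jointly in law, because their parts outside radius $R$ have expected size at most $\nu\int_{\|u\|>R}(1+\|u\|)\phi_s(u)\,du$. Expectations converge too, since $\mathbb E\|\mathbb E[n|r]\|^4\le\mathbb E\|n\|^4$.

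In the limit, the sum in the numerator contributes zero, by reflecting the Poisson process through the origin. Put $\Lambda_s=\nu^{-1}\sum_j\phi_s(n_j)$, which has mean one, and $S=\|n\|^2/s$, which has density $\gamma_M$. The limit of the averaged $\mathrm{Tr}\,\mathcal E(sI)$ is
$$E_\infty(s)=s\,\mathbb E\left[S\,\frac{\Lambda_s}{\Lambda_s+s^{-M}e^{M-S}}\right].\tag{14}$$

After rescaling, $\Lambda_s$ is the sum of $\phi_1$ over a Poisson process of intensity $\nu s^M$, divided by that intensity. For $s\ge1$, keep each point with probability $s^{-M}$. This produces a copy of $\Lambda:=\Lambda_1$ whose conditional mean is $\Lambda_s$. The fraction in (14) is concave in $\Lambda_s$, so
$$E_\infty(s)\ge\mathbb E\big[S\,\sigma(S-M+\log\Lambda+M\log s)\big],\qquad \sigma(t)=\frac1{1+e^{-t}},$$
with equality at $s=1$. Comparing difference quotients as $s\downarrow1$ gives
$$\kappa_M\ge\mathbb E\big[S\,\sigma'(S-M+\log\Lambda)\big]=M\,\mathbb E\,\gamma_{M+1}(M+\zeta).$$
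Here $\zeta=\lambda-\log\Lambda$, and $\lambda$ is an independent variable with density $\sigma'$, mean zero and variance $\pi^2/3$.

Let $\rho_M=M!\,e^M/M^M$. Then
$$\rho_M\,\gamma_{M+1}(M+\zeta)=(1+\zeta/M)_+^M\,e^{-\zeta}\ge1-\zeta^2/M.$$
For $|\zeta|\le M$ this follows from $e^{-\zeta}\ge(1-\zeta/M)^M$ and Bernoulli's inequality. Otherwise the right side is negative. Hence
$$\kappa_M\ge\big(M-\pi^2/3-\mathbb E\log^2\Lambda\big)/\rho_M.\tag{15}$$

The event $\{\Lambda\ge1\}$ contributes at most $\mathbb E\Lambda=1$ to $\mathbb E\log^2\Lambda$. For the other part, let $S_1$ be the smallest squared norm of a Poisson point. Then $\Lambda\ge e^{M-S_1}$, and $\chi=(S_1/M)^M$ is exponential with mean $\rho_M$. For $M\ge4$,
$$(-\log\Lambda)_+\le M(\chi^{1/M}-1)_+\le4(\chi^{1/4}-1)_+\le\sqrt\chi.$$
Thus $\mathbb E\log^2\Lambda\le1+\rho_M$. Finally, $5<\sqrt{2\pi M}\le\rho_M\le\sqrt{2\pi M}\,e^{1/(12M)}$, so (15) gives
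$$\kappa_M\ge\sqrt{\frac M{2\pi}}-\frac1{60}-1-\frac{1+\pi^2/3}{5}>\sqrt{\frac M{2\pi}}-2 .$$
This proves Proposition 2. ∎

## V. Fixed Point Analysis

### A. Above the Threshold

Regard $\Phi$ as a function of $\tilde B=\Sigma^{-1}$. It tends to infinity at the boundary of the positive definite cone and at infinity, so it attains its minimum. Its gradient is $\alpha(\mathcal S(\Sigma)-\Sigma)$, so its critical points are the solutions of (4).

The Hessian at $\tilde B=I$ is $\alpha\,\mathrm{Id}-\mathcal T_P$. If $\alpha>\kappa_M$, whitening shows that the Hessian is positive definite everywhere. This proves the uniqueness in Proposition 1(a).

For later use, we note that for every $\alpha$,
$$\Phi(\mathcal S(\Sigma))\le\Phi(\Sigma).\tag{16}$$
Indeed, replacing the concave function $\mathcal I$ by its tangent at $\Sigma^{-1}$ gives an upper bound on $\Phi$ that is exact at $\Sigma$ and is minimized at $\mathcal S(\Sigma)$.

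### B. Below the Threshold

Every minimizer of $\Phi$ solves (4). The next lemma therefore gives the first assertion of Proposition 1(b).

**Lemma 2.** *If $\alpha<\kappa_M$, there are a finitely supported prior and $\Sigma_w\succ0$ such that $\Phi(\bar\Sigma)>\min\Phi$. By a linear change of variables, $\Sigma_w$ can be prescribed.*

*Proof:* Both $\mathcal E(I)$ and $\mathcal T_P$ are continuous under weak convergence of $P$. Indeed, $p$ and $C$ converge pointwise, and the moments of $C=\mathrm{Cov}(\xi|r)$ are bounded independently of $P$.

*Case $\alpha<1$.* Approximating a wide Gaussian, choose a finitely supported $P$ with $\mathcal E(I)\succeq\alpha I$. For $\Sigma_w=\epsilon I$ we have $I\preceq\mathcal S(I)$, so $\bar\Sigma\succeq I$ and
$$\Phi(\bar\Sigma)\ge\alpha M(\log(1/\epsilon)-1).$$
On the other hand, $\Phi(\Sigma_w)=\mathcal I(\Sigma_w)$ is at most the entropy of $P$. Any small enough $\epsilon$ works.

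*Case $\alpha\ge1$.* Choose $P$ with $\|\mathcal T_P\|>\alpha$, supported on a prime number of points that lie in no real affine hyperplane. Such priors are weakly dense. No invertible linear image of $x$ splits into two independent blocks, since its support would then be a product of two sets with at least two points each. Call such a prior *indecomposable*. Appendix A proves the following.

**Lemma 3.** *For a finitely supported indecomposable prior, if $\bar\Sigma$ minimizes $\Phi$, then it is an isolated solution of (4).*

Suppose that $\bar\Sigma(\Sigma_w)$ minimizes $\Phi$ for every $\Sigma_w\succ0$. By Lemma 3 it is always a strict local minimizer. So if $\Sigma_w^k\to\Sigma_w$, the perturbed equations have solutions converging to $\bar\Sigma(\Sigma_w)$. Any limit point of $\bar\Sigma(\Sigma_w^k)$ is then a solution of (4) that dominates $\bar\Sigma(\Sigma_w)$, and hence equals it. Thus $\bar\Sigma(\cdot)$ is continuous.

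Let $F(\Sigma)=\Sigma-\mathcal E(\Sigma)/\alpha$, so that $F\circ\bar\Sigma$ is the identity. The linear MMSE bound gives $\mathcal E(\Sigma)\prec\Sigma$, so $F$ maps the positive definite cone into itself.

The image of $\bar\Sigma(\cdot)$ is open, by invariance of domain. It is also closed in the cone, since it equals $\{\Sigma:\bar\Sigma(F(\Sigma))=\Sigma\}$. It is therefore the whole cone. In particular, $I$ minimizes $\Phi$ when $\Sigma_w=F(I)$. This forces $\|\mathcal T_P\|\le\alpha$, a contradiction. ∎

## VI. Optimality of the Message Passing Algorithm

We pass from fixed points to the exact MMSE by area arguments, following the ideas of [2], [3], [19]. Besides Lemma 1, we need only the elementary half of the replica formula. It adapts the scalar bounds of [4], [5] and is proved in Appendix B.

**Lemma 4.** *For the Gaussian transition, $\limsup_N N^{-1}I(X;Y|H)\le\min\Phi$.*

### A. Optimality for $\alpha>\kappa_M$

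Let $i_n=I(x_1;Y,H)$ in the system with $L$ measurements and only $n$ unknown rows. Revealing a row reduces the system with $n+1$ rows to the one with $n$. Hence $i_n$ is nonincreasing, and the chain rule gives $I(X;Y|H)=\sum_{n=1}^Ni_n$.

For $\theta\in(0,1]$, the system with $\lceil\theta N\rceil$ rows has ratio $\alpha/\theta>\kappa_M$. Its fixed point $\Sigma^{(\theta)}$ is the unique minimizer of $\theta\mathcal I+\alpha\mathcal D$, and is continuous in $\theta$. The minimum is zero at $\theta=0$, so the envelope theorem gives
$$\min\Phi=\int_0^1\mathcal I(\Sigma^{(\theta)})\,d\theta.\tag{17}$$
By Lemma 1, data processing and lower semicontinuity of mutual information,
$$\liminf_N i_{\lceil\theta N\rceil}\ge\mathcal I(\Sigma^{(\theta)}).$$
For $\theta_0<1$, monotonicity of $i_n$ gives
$$(1-\theta_0)\,i_N\le N^{-1}I(X;Y|H)-\int_0^{\theta_0}i_{\lceil\theta N\rceil}\,d\theta.$$
Apply Lemma 4, (17) and Fatou's lemma, divide by $1-\theta_0$, and let $\theta_0\uparrow1$. This yields
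$$\limsup_N i_N\le\mathcal I(\bar\Sigma).\tag{18}$$

Fix $\epsilon>0$. Choose $t$, and a finite partition of $\mathbb C^M$ into boxes with cell map $[\cdot]$, such that $I(x;[r])\ge\mathcal I(\bar\Sigma)-\epsilon$ in (2) with $\Sigma=\Sigma_t$. By (18) and lower semicontinuity,
$$\limsup_N I\big(x_1;Y,H\,\big|\,[r_1^t]\big)\le\epsilon .$$
For two probability laws $\pi,\pi'$, the squared distance between their means is at most $\|\pi-\pi'\|_1\int\|x\|^2d(\pi+\pi')$. The Pinsker and Cauchy–Schwarz inequalities therefore give
$$\limsup_N\mathbb E\big\|\hat x_1-\mathbb E\big[x_1\,\big|\,[r_1^t]\big]\big\|^2\le\big(8\epsilon\,\mathbb E\|x\|^4\big)^{1/2}.$$

The mean square error of $\mathbb E[x_1|[r_1^t]]$ converges to that of $\mathbb E[x|[r]]$, because there are finitely many cells and their boundaries are null. The latter error is at least $\mathrm{Tr}\,\mathcal E(\Sigma_t)\ge\mathrm{Tr}\,\mathcal E(\bar\Sigma)$. Letting $\epsilon\to0$ gives
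$$\liminf_N\mathbb E\|x_1-\hat x_1\|^2\ge\mathrm{Tr}\,\mathcal E(\bar\Sigma).$$
Lemma 1 gives the matching upper bound. This completes Proposition 1(a). ∎

### B. Suboptimality for $\alpha<\kappa_M$

Take the prior of Lemma 2 and call its noise covariance $\Sigma_0$. For $s\in(0,1]$, let $\Phi_s$ and $\bar\Sigma_s$ correspond to $\Sigma_w=\Sigma_0/s$. Suppose that the algorithm is Bayes-optimal for all these $s$.

Put $\hat w_\ell=y_\ell-\sum_nh_{\ell n}\hat x_n=\mathbb E[w_\ell|Y,H]$. The I-MMSE relation gives
$$\frac1N\frac{d}{ds}I(X;Y|H)=\frac{L}{Ns}\Big(M-\frac1L\sum_\ell\mathbb E\,w_\ell^\dagger\Sigma_w^{-1}\hat w_\ell\Big).\tag{19}$$
Since $\mathbb E\|H^\dagger W\|_F^2=N\,\mathrm{Tr}\,\Sigma_w$, (7) and Cauchy–Schwarz allow us to replace $\hat X$ by $\hat X^t$ here, letting first $N$ and then $t$ tend to infinity. By (6), Lemma 1 and (4),
$$\frac1L\sum_\ell\mathbb E\,\hat w_\ell w_\ell^\dagger\to\big(I-\alpha^{-1}\mathcal E(\bar\Sigma_s)\bar\Sigma_s^{-1}\big)\Sigma_w=\Sigma_w\bar\Sigma_s^{-1}\Sigma_w.$$
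Thus (19) converges to
$$\alpha\big(M/s-\mathrm{Tr}(\bar\Sigma_s^{-1}\Sigma_0)/s^2\big)=(\partial_s\Phi_s)(\bar\Sigma_s).$$
The left side of (19) lies in $[0,\mathrm{Tr}(\Sigma_0^{-1}\Xi)]$. Dominated convergence and Lemma 4 give
$$\int_0^1(\partial_s\Phi_s)(\bar\Sigma_s)\,ds\le\min\Phi_1.\tag{20}$$

For $s<s'$, the SE with parameter $s'$, started at $\bar\Sigma_s$, decreases to $\bar\Sigma_{s'}$. By (16),
$$\Phi_{s'}(\bar\Sigma_{s'})\le\Phi_{s'}(\bar\Sigma_s)=\Phi_s(\bar\Sigma_s)+\int_s^{s'}(\partial_u\Phi_u)(\bar\Sigma_s)\,du.$$
Sum this over partitions of $[\epsilon,1]$ with vanishing mesh. The Riemann sums converge because $\bar\Sigma_s$ is monotone. Moreover, $0\le\Phi_\epsilon(\bar\Sigma_\epsilon)\le\Phi_\epsilon(\Sigma_0/\epsilon+\Xi/\alpha)\to0$ as $\epsilon\to0$.

Hence $\Phi_1(\bar\Sigma_1)$ is at most the integral in (20), which contradicts Lemma 2. So (7) fails for some $s$. A linear change of variables moves $\Sigma_0/s$ to any prescribed noise covariance. This completes Proposition 1(b). ∎

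## VII. Other Row-Wise Channels

Suppose that $y$ is generated from $u=z+w$, with $w\sim\mathcal N_c(0,\Sigma_w)$. An arbitrary channel is covered by taking $\Sigma_w=0$. Put $U=V+\Sigma_w$. Since $\mathbb E[z-\omega|u,\omega]=VU^{-1}(u-\omega)$,
$$\langle\Delta,\mathcal J(V)\rangle=\tfrac12\mathbb E\,\mathrm{Tr}(\underline\Delta K),\qquad K=\underline U^{-1}-\underline U^{-1}C_u\underline U^{-1},\quad C_u=\mathrm{Cov}(\underline u\,|\,y,\omega).$$

Given $u$, the vector $\omega$ is independent of $y$. It is equivalent to a Gaussian observation of $u$ with precision $U^{-1}-(\Xi/\alpha+\Sigma_w)^{-1}$. In particular $\mathcal J$ is continuous, since the MMSE of a finite-variance input is continuous in the precision.

For $0\prec V\prec\Xi/\alpha$, apply (8) conditionally on $y$. Proposition 2 bounds the conditional derivatives uniformly, so we may average them. The derivative of $\mathbb EC_u$ in the direction $\Delta$ is then $\mathbb E[C_u\underline U^{-1}\underline\Delta\,\underline U^{-1}C_u]$, and the product rule gives
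$$-\langle\Delta',\mathcal J'(V)\Delta\rangle=\tfrac12\,\mathbb E\,\mathrm{Tr}(\underline{\Delta'}K\underline\Delta K).\tag{21}$$

### A. Quantized Compressed Sensing

Solutions of (3) are the fixed points of $\mathcal R(V)=\alpha^{-1}\mathcal E(\mathcal J(V)^{-1})$. By (9) and $\mathcal J\preceq U^{-1}$,
$$\Sigma_w\preceq\mathcal J(V)^{-1}\preceq(\Xi/\alpha+\Sigma_w)/\eta.$$
Since $0\prec\mathcal E(\Sigma)\prec\Xi$, the values of $\mathcal R$ lie in a compact subset of the open convex set $\{0\prec V\prec\Xi/\alpha\}$.

Given $(y,\omega)$, the law of $u$ is a point mass or a Gaussian restricted to a convex set. The Brascamp–Lieb variance inequality [20] gives $C_u\preceq\underline U$, so $0\preceq K\preceq\underline U^{-1}$.

At a fixed point, whiten so that $\mathcal J(V)=I$. Then (9) gives $K\preceq\eta^{-1}I$, and
$$0\le\tfrac12\mathbb E\,\mathrm{Tr}(\underline\Delta K\underline\Delta K)\le\frac1{2\eta}\mathbb E\,\mathrm{Tr}(\underline\Delta^2K)=\frac1\eta\|\Delta\|_F^2.$$
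By (21), the derivative $\mathcal R'(V)=-\alpha^{-1}\mathcal T_P\mathcal J'(V)$ has norm at most $\kappa_M/(\alpha\eta)$. If this is less than one, every fixed point is nondegenerate with Brouwer index $+1$. The indices sum to one, so there is exactly one fixed point.

For the converse, report $u$ with probability $\eta$, and otherwise use the partition with a single cell. Then $\mathcal J(V)=\eta(V+\Sigma_w)^{-1}$, and (3) is (4) with parameters $\alpha\eta$ and $\Sigma_w/\eta$. Proposition 1(b) applies, which proves Proposition 3. ∎

### B. Gaussian Prior with an Arbitrary Channel

Take $\Sigma_w=0$. For the Gaussian prior, (3) reads
$$\Psi(V):=V^{-1}-\alpha\mathcal J(V)=\alpha\,\Xi^{-1}.$$
Let $\alpha<1$. Since $0\preceq\mathcal J(V)\preceq V^{-1}$, the map $V\mapsto\alpha^{-1}(\Xi^{-1}+\mathcal J(V))^{-1}$ preserves the set $\{(1-\alpha)\Xi\preceq\alpha V\preceq\Xi\}$. A solution exists by Brouwer's theorem.

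Let $\xi$ be the real representation of $V^{-1/2}(z-\omega)$, which is standard Gaussian, and let $C_\xi=\mathrm{Cov}(\xi|y,\omega)$. For $D\succeq0$,
$$\begin{aligned}
\mathbb E\,\mathrm{Tr}\big(D(I-C_\xi)D(I-C_\xi)\big)&\le\mathrm{Tr}D^2+\mathbb E\big[(\mathrm{Tr}\,DC_\xi)^2\big]\\
&\le\mathrm{Tr}D^2+\mathbb E\big[(\xi^{\mathsf T}D\xi)^2\big]\\
&=3\,\mathrm{Tr}D^2+(\mathrm{Tr}D)^2\le(2M+3)\,\mathrm{Tr}D^2.
\end{aligned}$$
By (10), the final bound holds for all symmetric $D$. Hence (21) gives
$$-\langle\Delta,\Psi'(V)\Delta\rangle\ge\big(1-\alpha(2M+3)\big)\,\|V^{-1/2}\Delta V^{-1/2}\|_F^2.$$
If $\alpha(2M+3)<1$, then $-\Psi$ is strongly monotone on $\{0\prec V\prec\Xi/\alpha\}$, and by continuity on $\{0\prec V\preceq\Xi/\alpha\}$. The solution is therefore unique.

For the converse we destabilize the uninformative solution, which is the mechanism behind weak recovery thresholds [21], [22]. Normalize $\Xi=\alpha I$, and let $y=\pm z$ with an unknown fair sign. By unitary invariance, $\mathcal J(vI)=j(v)I$. Thus $vI$ is a solution exactly when $\psi(v):=1/v-\alpha j(v)=1$.

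Since $j(1)=0$, one solution is $v=1$. As $v\uparrow1$, $C_\xi\to\xi\xi^{\mathsf T}$ with bounded moments, so (21) gives
$$-j'(v)\to\frac1{2M}\,\mathbb E\|I-\xi\xi^{\mathsf T}\|_F^2=2M+1.$$
If $1/(2M+1)<\alpha<1$, then $\psi(v)<1$ just below $v=1$, while $\psi(v)\ge(1-\alpha)/v\to\infty$ as $v\to0$. This gives a second solution.

For $\alpha\ge1$, erase each output with probability $1-1/(2\alpha)$. This replaces $\alpha$ by $1/2$ in $\psi$, and completes Proposition 4. ∎

## VIII. Conclusion

We determined when the uniqueness condition in [1] follows from the dimensions of the problem alone. Under Gaussian noise the threshold is $\kappa_M=\sqrt{M/2\pi}+O(1)$ measurements per row, and the same constant decides whether message passing attains the exact MMSE for all admissible priors. For quantized channels of efficiency at least $\eta$, the worst-case threshold is $\kappa_M/\eta$. For a Gaussian prior and an arbitrary channel, uniqueness is guaranteed only up to $\alpha=1/(2M+O(1))$. The boundary case $\alpha=\kappa_M$ and the exact values of the two bounded terms remain open.

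## Appendix A: Proof of Lemma 3

We combine a Perron–Frobenius argument for positive maps, as in [23], with an analyticity argument familiar from monotone dynamical systems [24].

First, $\mathcal E$ is real analytic. Let $P$ have atoms $c_j$ with masses $p_j$, and put $h=\tilde Br$. The posterior weights are proportional to
$$p_j\exp\big(2\Re(c_j^\dagger h)-c_j^\dagger\tilde Bc_j\big).$$
Under a small complex perturbation of the real coordinates of $\tilde B$, their phases are small uniformly in $h$. The normalized weights therefore stay bounded and holomorphic. The density $\sum_jp_j\mathcal N_c(h|\tilde Bc_j,\tilde B)$ of $h$ also extends holomorphically, with an integrable bound. Integrating over $h$ proves analyticity.

Whiten so that $\bar\Sigma=I$. The prior remains indecomposable, and minimality gives $\|\mathcal T_P\|\le\alpha$. Equation (4) is $F(\Sigma)=\Sigma_w$, with $F'(I)=\mathrm{Id}-\mathcal T_P/\alpha$. If $\|\mathcal T_P\|<\alpha$, the inverse function theorem finishes the proof.

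Otherwise let $\mathcal T_P\Delta=\alpha\Delta$ with $\Delta\ne0$. By (8) and (10), $|\Delta|$ also maximizes the Rayleigh quotient. The positive and negative parts of $\Delta$ therefore lie in the top eigenspace.

Suppose that this eigenspace contains a nonzero singular $\Delta_0\succeq0$, and let $\Pi$ project onto its kernel. Then
$$0=\langle\Pi,\mathcal T_P\Delta_0\rangle=\tfrac12\,\mathbb E\big\|\underline\Pi\,C\,\underline{\Delta_0}^{1/2}\big\|_F^2.$$
So $\nabla^2\log p=C-I$ is everywhere block diagonal, and $\Pi r$ is independent of $(I-\Pi)r$. Dividing characteristic functions by that of the noise gives the same independence for $x$. This contradicts indecomposability.

Thus every nonzero element of the top eigenspace is definite. The eigenspace contains no nonzero traceless matrix, so it is spanned by a single $\Delta\succ0$.

By the analytic implicit function theorem, the component of $F(\Sigma)=\Sigma_w$ orthogonal to $\Delta$ is solved near $I$ exactly by an analytic curve $\Sigma(t)=I+t\Delta+O(t^2)$. The remaining component is an analytic function of $t$. If it vanished identically, there would be solutions $\Sigma(t)\succ I$, contradicting the maximality of $\bar\Sigma$. Its zero at $t=0$ is therefore isolated. ∎

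## Appendix B: Proof of Lemma 4

Fix $\Sigma\succ0$. Consider the data formed by the first $\ell$ rows of $(Y,H)$, together with an independent Gaussian observation of each row of $X$ with precision $(k/L)\Sigma^{-1}$. Let $a(\ell,k)$ be the mutual information between $X$ and these data, and let $E(\ell,k)$ be the MMSE matrix of one row. Put
$$b(\ell,k)=\tfrac NL\mathrm{Tr}\big(\Sigma^{-1}E(\ell,k)\big),\qquad b_0=\tfrac NL\mathrm{Tr}(\Sigma^{-1}\Xi).$$
Then $0\le b\le b_0$, and the I-MMSE relation gives
$$b(\ell,k+1)\le a(\ell,k+1)-a(\ell,k)\le b_0.$$

Row $\ell+1$ of $H$ is independent of $X$ and of the data. The error in predicting $y_{\ell+1}$ from that row and the data therefore has covariance $\Sigma_w+\frac NLE(\ell,k)$. The Gaussian maximum entropy bound and the inequality $\log\det A\le\mathrm{Tr}(\Sigma^{-1}A)+\log\det\Sigma-M$ give
$$a(\ell+1,k)-a(\ell,k)\le\log\frac{\det\big(\Sigma_w+\frac NLE(\ell,k)\big)}{\det\Sigma_w}\le\mathcal D(\Sigma)+b(\ell,k).$$
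Consequently,
$$a(\ell+1,k)-a(\ell,k+1)\le\mathcal D(\Sigma)+b(\ell,k)-b(\ell,k+1).$$

Set $k=L+j-\ell-1$, sum over $0\le\ell<L$, and average over $0\le j<J$. For each $j$, the left side telescopes to $a(L,j)-a(0,L+j)$. For each $\ell$, the differences of $b$ telescope in $j$. Since $a(L,j)\ge I(X;Y|H)$ and $a(0,L+j)\le N\mathcal I(\Sigma)+Jb_0$,
$$I(X;Y|H)\le N\mathcal I(\Sigma)+L\mathcal D(\Sigma)+b_0(J+L/J).$$
Take $J=\lceil\sqrt L\rceil$, divide by $N$, let $N\to\infty$, and minimize over $\Sigma$. ∎

## References

[1] Q. Zou and H. Yang, "Replica analysis for generalized linear regression with IID row prior," arXiv:2109.12357, 2021.

[2] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[3] A. Montanari and D. Tse, "Analysis of belief propagation for non-linear problems: The example of CDMA (or: How to prove Tanaka's formula)," in *Proc. IEEE ITW*, 2006.

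[4] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[5] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[6] C. Jeon, R. Ghods, A. Maleki, and C. Studer, "Optimality of large MIMO detection via approximate message passing," in *Proc. IEEE ISIT*, 2015.

[7] J. Zhu, D. Baron, and F. Krzakala, "Performance limits for noisy multi-measurement vector problems," arXiv:1604.02475, 2016.

[8] G. Hannak, A. Perelli, N. Goertz, G. Matz, and M. E. Davies, "Performance analysis of approximate message passing for distributed compressed sensing," arXiv:1712.04893, 2017.

[9] B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, and L. Zdeborová, "The committee machine: Computational to statistical gaps in learning a two-layers neural network," arXiv:1806.05451, 2018.

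[10] A. Javanmard and A. Montanari, "State evolution for general approximate message passing algorithms, with applications to spatial coupling," *Inf. Inference*, vol. 2, 2013.

[11] B. Çakmak, E. Gkiouzepi, M. Opper, and G. Caire, "Joint message detection and channel estimation for unsourced random access in cell-free user-centric wireless networks," arXiv:2304.12290.

[12] A. Dytso, R. Bustin, D. Tuninetti, N. Devroye, H. V. Poor, and S. Shamai, "On communication through a Gaussian channel with an MMSE disturbance constraint," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[13] A. Dytso, R. Bustin, D. Tuninetti, N. Devroye, H. V. Poor, and S. Shamai, "On the minimum mean $p$-th error in Gaussian noise channels and its applications," arXiv:1607.01461, 2016.

[14] "Distribution-free regularity bounds for diffusion models," arXiv:2612.37978, 2026.

[15] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

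[16] G. Reeves, H. D. Pfister, and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," in *Proc. IEEE ISIT*, 2018.

[17] G. Poltyrev, "On coding without restrictions for the AWGN channel," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[18] A. Ingber, R. Zamir, and M. Feder, "Finite-dimensional infinite constellations," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[19] C. Méasson, A. Montanari, and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[20] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[21] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, vol. 19, 2019.

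[22] E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro, and F. Krzakala, "Fundamental computational limits of weak learnability in high-dimensional multi-index models," arXiv:2405.15480, 2024.

[23] D. E. Evans and R. Høegh-Krohn, "Spectral properties of positive maps on C\*-algebras," *J. London Math. Soc.*, vol. 17, 1978.

[24] J.-F. Jiang and S.-X. Yu, "Stable cycles for attractors of strongly monotone discrete-time dynamical systems," *J. Math. Anal. Appl.*, vol. 202, 1996.
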